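# Perturbed Symplectic Euler Schemes Keep Their Exact Worst-Case Rate on Composite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shi and Song proved linear convergence of a perturbed symplectic Euler scheme on smooth strongly convex functions, under three conditions on its parameters, and left composite problems open. We show that whenever the scheme converges linearly, it has a forward–backward extension with exactly the same worst-case rate. The extension has constant coefficients and finite memory, uses one gradient and one resolvent per iteration, and allows an arbitrary maximal monotone operator. The proof covers every stationary linear first-order method with scalar coefficients, and thus establishes a conjecture of Lessard, Recht and Packard for these methods. In the accelerated parameter range we also give a closed-form extension whose exponent is, to leading order, $4/3$ times that of Li, Shi and Song. A continuous-time counterpart improves their rates for the perturbed ordinary differential equation.

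## 1 Introduction

Accelerated first-order methods are usually designed for smooth unconstrained problems, while many applications involve a constraint or a nonsmooth regularizer. The passage from one setting to the other has mostly been made one method at a time. It is natural to ask whether it is always possible, and at what cost.

Ordinary differential equations (ODEs) are a productive source of smooth methods [1, 12, 13]. For a $\mu$-strongly convex function $f$, Li, Shi and Song [9] studied

$$\ddot X_t+2\sqrt\mu\,\dot X_t+(1+\Delta_1)\nabla f(X_t)+\Delta_2\nabla^2f(X_t)\dot X_t=0,\tag{1.1}$$

where $\Delta_1,\Delta_2\ge0$ weight a gradient perturbation and a gradient-correction perturbation. Its symplectic Euler discretization with step size $s>0$ is

$$(1+2\sqrt{\mu s})(x_{k+1}-x_k)=x_k-x_{k-1}-(1+\Delta_1)s\nabla f(x_k)-\Delta_2\sqrt s\,\big(\nabla f(x_k)-\nabla f(x_{k-1})\big).\tag{1.2}$$

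If $f$ is also $L$-smooth and the parameters satisfy three inequalities, then [9, Theorem 4] gives

$$f(x_k)-f(x^*)=\mathcal O\Big(\Big(1+\frac{\sqrt{\mu s}}{1+\sqrt{\mu s}}\Big)^{-k}\Big).\tag{1.3}$$

The accelerated algorithms derived from it lie in the range

$$\Delta_2\sqrt s\le\frac1L,\qquad \frac{\sqrt s}{2}(1+\Delta_1)\le\Delta_2\le\sqrt s\,(1+\Delta_1),\tag{1.4}$$

with the first inequality strict [9, Corollary 1]. Composite problems are left there for future work.

The smooth theory has since advanced. Wang and Peypouquet [16] obtained faster rates for systems of type (1.1) and their discretizations. Pokutta and Stellato [11] characterized the exact worst-case rate of Nesterov's method. Pasechnyuk-Vilensky and Takáč [10] did so for all stationary linear methods, including (1.2).

Less is known for composite problems. Lessard, Recht and Packard [7] conjectured that every convergent linear time-invariant method has a proximal variant with precisely the same rate. Li, Lestas and Nagahara [8] gave a partial answer. It covers set constraints, and rate bounds certified by a quadratic Lyapunov function arising from a pointwise quadratic constraint. Bok and Altschuler [4] transferred several optimized methods for convex functions to the composite setting. Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [15] extended the information-theoretic exact method and the triple momentum method without loss. These results leave the following question open.

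**Problem 1.** *For arbitrary $s,\Delta_1,\Delta_2$, can (1.2) be extended to composite problems, with constant coefficients and finite memory, so that its exact worst-case rate is preserved?*

We give a positive answer for the more general inclusion

$$0\in\nabla f(x)+A(x),\tag{1.5}$$

where $A$ is maximal monotone. The choice $A=\partial\phi$, with $\phi$ proper, closed and convex, corresponds to minimizing $F=f+\phi$. Our contributions are the following.

1. We extend (1.1) to (1.5). Even for $A=0$, the resulting exponent exceeds those of [9, Theorems 1 and 2] whenever their condition $\sqrt\mu\Delta_2/2\le\Delta_1$ holds (Theorem 1).
2. Under (1.4) and $\mu s\le1/36$, we give a closed-form extension of (1.2) with rate $\mathcal O\big((1+\frac{4\sqrt{\mu s}}{3+2\sqrt{\mu s}})^{-k}\big)$ (Theorem 2).
3. Our main result removes all conditions on the parameters. Every linearly convergent stationary method with scalar coefficients has a stationary forward–backward extension with the same worst-case rate (Theorem 3).

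### Organization and notations

Section 2 treats the ODE, Section 3 treats the algorithms, and Section 4 concludes. A lemma on multipliers is proved in Appendix A.

We work in real Hilbert spaces $\mathcal H$ of arbitrary finite dimension. For $0<\mu<L$, the class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex, $L$-smooth functions. The resolvent of $A$ is $J_{\tau A}=(I+\tau A)^{-1}$. We denote by $x^*$ the unique solution of (1.5) and put

$$\xi^*=-\nabla f(x^*)\in A(x^*),\qquad D_f(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle .$$

For $A=0$, $D_f$ is the objective gap. For $A=\partial\phi$ and $\xi\in A(w)$, convexity gives

$$F(w)-F(x^*)\le\langle\nabla f(w)+\xi,w-x^*\rangle\le\big(L\|w-x^*\|+\|\xi-\xi^*\|\big)\|w-x^*\|.\tag{1.6}$$

We use the interpolation theorem [14, Theorem 4] in the following form. Given finitely many triples $(x_i,g_i,f_i)$, put $y_i=x_i-g_i$ and $\psi_i=f_i-\frac12\|g_i\|^2$. There is $f\in\mathcal F_{q,1}$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ if and only if

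$$\psi_j\ge\psi_i+\langle g_i,y_j-y_i\rangle+\frac{q}{2(1-q)}\|y_j-y_i\|^2\qquad\text{for all }i,j.\tag{1.7}$$

## 2 Perturbed ODE for composite problems

We evaluate $A$ at an extrapolated point and consider

$$V_t=\dot X_t+\Delta_2G_t,\qquad \dot V_t+2\sqrt\mu\,\dot X_t+(1+\Delta_1)G_t=0,\qquad G_t\in\nabla f(X_t)+A(X_t+\tau\dot X_t).\tag{2.1}$$

A solution has locally absolutely continuous $X,V$ and satisfies (2.1) almost everywhere. For $A=0$ and $f\in\mathcal C^2$, this is (1.1).

For $r>0$, set

$$\alpha=2\sqrt\mu+\mu\Delta_2,\qquad\beta_1=1+\Delta_1-r\Delta_2,\qquad\beta_2=r^2-\alpha r+\mu(1+\Delta_1).$$

The function $f_\mu(x)=D_f(x)-\frac\mu2\|x-x^*\|^2$ is convex and nonnegative. Our Lyapunov function, of the type used in [2, 10, 16], is

$$\mathcal E(t)=e^{2rt}\Big(\beta_1f_\mu(X_t)+\frac{\beta_2}2\|X_t-x^*\|^2+\frac12\|V_t+(2\sqrt\mu-r)(X_t-x^*)\|^2\Big).$$

**Theorem 1.** *Let $f\in\mathcal C^1$ be $\mu$-strongly convex and $A$ maximal monotone. Assume that $3r\le\alpha$ and $\beta_1,\beta_2>0$, and define $\tau$ by $1/\tau=\alpha-r+\Delta_2\beta_2/\beta_1$. Then every solution of (2.1) satisfies*

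$$D_f(X_t)\le\max\{1/\beta_1,\ \mu/\beta_2\}\,e^{-2rt}\,\mathcal E(0).$$

*Proof.* Write $x=X_t-x^*$ and $G_t=\nabla f(X_t)+\xi_t$. Put

$$u=G_t-\mu x=\nabla f_\mu(X_t)+\xi_t-\xi^*,\qquad v=V_t+(2\sqrt\mu-r)x=\dot x+\Delta_2u+(\alpha-r)x.$$

By (2.1), $\dot v=-rv-\beta_1u-\beta_2x$. Therefore

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\big(e^{-2rt}\mathcal E\big)={}&-\frac{\beta_1}\tau\Big(\langle\xi_t-\xi^*,x+\tau\dot x\rangle+\langle\nabla f_\mu(X_t),x\rangle\Big)\\&-r\|v\|^2-\beta_2(\alpha-r)\|x\|^2-\Delta_2\beta_1\|u\|^2.\end{aligned}$$

The first inner product is nonnegative by monotonicity. The second is at least $f_\mu(X_t)$ by convexity. Since $1/\tau\ge\alpha-r\ge2r$, the right-hand side is at most $-2re^{-2rt}\mathcal E$. Hence $\mathcal E$ is nonincreasing, and the bound follows from $D_f(X_t)=f_\mu(X_t)+\frac\mu2\|x\|^2$. ∎

If $\Delta_2>0$, then $X_t+\tau\dot X_t=J_{\tau\Delta_2A}(X_t+\tau V_t-\tau\Delta_2\nabla f(X_t))$. For $f\in\mathcal C^2$, (2.1) is then a locally Lipschitz ODE in $(X,V)$, and the bound on $\mathcal E$ makes its solutions global.

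**Remark 1.** Let $A=0$ and scale to $\mu=1$, so that

$$\beta_2=(1-r)^2+\Delta_1-r\Delta_2,\qquad\beta_1=\beta_2+r(2-r).$$

For $\Delta_2/2\le\Delta_1$, the exponents in [9, Theorems 1 and 2] have the form $1+c$. Here $0\le c\le\frac13$, $c\Delta_2\le\frac23(\Delta_1-\Delta_2/2)$, and $c=0$ if $\Delta_2=0$. All hypotheses of Theorem 1 hold strictly at $2r=1+c$, so a larger exponent is always available.

The theorem also locates the point where gradient correction becomes harmful, the question raised in [9, Problem 1]. For $\Delta_2=0$, the exact worst-case exponent is $4/3$; see [2] and [10, Theorem 3.1]. If $0<\Delta_2<\frac16+\frac32\Delta_1$, our hypotheses hold strictly at $r=\frac23$, so the correction improves the exponent. If $\Delta_2>\frac16+\frac32\Delta_1$, then $\beta_2$ vanishes at some $r<\frac23$. The solution $e^{-rt}$ for $f(x)=x^2/2$ then shows that the correction worsens the exponent.

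## 3 Forward–backward algorithms obtained from (1.2)

We first treat the range (1.4) with an explicit Lyapunov function. We then turn to arbitrary parameters.

### 3.1 Algorithms obtained by an extrapolated resolvent step

Assume (1.4) and $\mu s\le1/36$. Since (1.4) implies $s\le2/L$, the second assumption is automatic when $L/\mu\ge72$. Put

$$\varepsilon=\tfrac23\sqrt{\mu s}\le\tfrac19,\qquad\theta=1+3\varepsilon,\qquad\gamma=\Delta_2\sqrt s,\qquad\eta=\frac{(1+\Delta_1)s}\gamma\in[1,2],$$

$$\lambda=1+\frac{\varepsilon\theta}\eta,\qquad\nu=\frac{2\varepsilon\lambda}{1+\varepsilon},\qquad\omega=\theta+\nu-\frac{2\varepsilon\theta}\eta>0,\qquad\tau=\frac{\gamma\omega}\nu.$$

As in [3, 15], the resolvent is applied to an extrapolated sequence.

> **Algorithm 1.** Choose $x_0,x_1\in\mathcal H$. For $k=1,2,\dots$, compute
> $$\begin{aligned}d_k&=x_k-x_{k-1}-\gamma\big(\nabla f(x_k)-\nabla f(x_{k-1})\big),\\ w_k&=J_{\tau A}\big(x_k+d_k/\nu-\tau\nabla f(x_k)\big),\\ G_k&=(x_k+d_k/\nu-w_k)/\tau,\\ x_{k+1}&=x_k+\big(d_k-(1+\Delta_1)s\,G_k\big)/\theta.\end{aligned}$$

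Here $\xi_k:=G_k-\nabla f(x_k)\in A(w_k)$, so the algorithm reduces to (1.2) when $A=0$. For the analysis, let

$$g_k=\gamma\nabla D_f(x_k),\qquad y_k=x_k-x^*-g_k,\qquad\psi_k=\gamma D_f(x_k)-\tfrac12\|g_k\|^2,$$

$$p_k=\theta(x_k-x^*)-(\theta-\nu)y_{k-1},\qquad\beta=\frac{1+\varepsilon}\theta,\qquad c_1=\frac{\lambda(\eta-2\varepsilon)}\beta,\qquad c_2=\frac{\nu\varepsilon}\beta-\nu^2,$$

and define the Lyapunov function

$$E(k)=\beta^{-k}\big(2c_1\psi_{k-1}+c_2\|y_{k-1}\|^2+\|p_k\|^2\big).$$

**Theorem 2.** *Let $f\in\mathcal F_{\mu,L}$, let $A$ be maximal monotone, and assume (1.4) and $\mu s\le1/36$. Then Algorithm 1 satisfies*

$$\|x_k-x^*\|^2\le\varepsilon^{-3}\beta^kE(1)\quad(k\ge1),\qquad\text{where}\quad\beta^{-1}=1+\frac{4\sqrt{\mu s}}{3+2\sqrt{\mu s}}.$$

*Moreover, $D_f(x_k)=\mathcal O(\beta^k)$, and $F(w_k)-F(x^*)=\mathcal O(\beta^k)$ if $A=\partial\phi$.*

*Proof.* Put $q=\mu\gamma<1$, $\Gamma_1=(1+\varepsilon)\theta-(\theta-\eta)^2$ and $\Gamma_2=4\varepsilon+3\varepsilon^2-2\nu$. We first check that

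$$\Gamma_1\ge0,\qquad\Gamma_2\ge0,\qquad\eta\nu\ge\varepsilon\theta,\qquad\frac{c_1q}{1-q}\ge\frac{\nu\varepsilon}\beta.\tag{3.1}$$

The first inequality follows from $|\theta-\eta|\le1$. For the second, $\lambda\le1+\varepsilon+3\varepsilon^2$ gives $2\nu\le4\varepsilon+12\varepsilon^3$. For the third, $\eta\lambda\ge1+\varepsilon$ gives $\eta\nu\ge2\varepsilon$. Since $q\ge9\varepsilon^2/(4\eta)$, the fourth follows from

$$9(1+\varepsilon)(\eta-2\varepsilon)-2(4\eta-9\varepsilon^2)=\eta(1+9\varepsilon)-18\varepsilon\ge0.$$

Fix $k$, abbreviate $y=y_k$, $g=g_k$ and $d=d_k=y_k-y_{k-1}$, and let $v=\gamma(\xi_k-\xi^*)$. The algorithm gives

$$p_k=\nu y+(\theta-\nu)d+\theta g,\qquad p_{k+1}=\bar p-\eta v,\qquad\bar p:=\nu y+d+(\theta-\eta)g.$$

It also gives $\eta\nu(w_k-x^*)=\eta\bar p-\Gamma_1g-\eta\omega v$. Consequently,

$$\|p_{k+1}\|^2+\Gamma_1\|g+v\|^2=\|\bar p\|^2+\Gamma_1\|g\|^2-2\eta\nu\langle v,w_k-x^*\rangle-2(\eta\nu-\varepsilon\theta)\|v\|^2.$$

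By monotonicity and (3.1),

$$\|p_{k+1}\|^2\le\|\bar p\|^2+\Gamma_1\|g\|^2.\tag{3.2}$$

Apply (1.7) to $\gamma D_f(x^*+\cdot)\in\mathcal F_{q,1}$, comparing $x_k$ with $x_{k-1}$ and with $x^*$. Adding the two inequalities with weights $\beta$ and $1-\beta$, and using (3.1), we get

$$2c_1(\psi_k-\beta\psi_{k-1})\le Z:=2c_1\langle g,(1-\beta)y+\beta d\rangle-\frac{\nu\varepsilon}\beta\big((1-\beta)\|y\|^2+\beta\|d\|^2\big).\tag{3.3}$$

Next, we have the identity

$$Z+\|\bar p\|^2+\Gamma_1\|g\|^2+c_2\|y\|^2-\beta\big(\|p_k\|^2+c_2\|y-d\|^2\big)=-\Gamma_2\|d\|^2.\tag{3.4}$$

Indeed, the coefficients of $\|y\|^2$ and $\|g\|^2$ on the left vanish by the definitions of $c_2$ and $\Gamma_1$. The coefficients of $2\langle y,d\rangle$, $2\langle g,y\rangle$ and $2\langle g,d\rangle$ are

$$\nu(1+\varepsilon-\beta\theta),\qquad(\eta-2\varepsilon)\Big(\frac{\lambda(1-\beta)}\beta-\nu\Big),\qquad\lambda\eta-\eta-\varepsilon\theta,$$

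and all three are zero. The coefficient of $\|d\|^2$ is $1-(1+\varepsilon)\theta+2\nu=-\Gamma_2$. Combining (3.2)–(3.4) gives $E(k+1)\le E(k)$.

By (1.7) and (3.1), $2c_1\psi_{k-1}\ge\frac{\nu\varepsilon}\beta\|y_{k-1}\|^2$. Also

$$\frac{\nu\varepsilon}\beta+c_2=\frac{4\varepsilon^2\lambda(\theta-\lambda)}{(1+\varepsilon)^2}\ge5\varepsilon^3,$$

because $\theta-\lambda\ge\frac53\varepsilon$. Thus $\beta^kE(k)\ge\|p_k\|^2+5\varepsilon^3\|y_{k-1}\|^2$. The first claim now follows from $\|x_k-x^*\|\le\|p_k\|+\|y_{k-1}\|$, and the bound on $D_f$ follows from smoothness.

Finally, $J_{\tau A}$ and $I-J_{\tau A}$ are nonexpansive. Hence $\|w_k-x^*\|$ and $\|\xi_k-\xi^*\|$ are $\mathcal O(\|x_k-x^*\|+\|x_{k-1}-x^*\|)$, and (1.6) applies. ∎

**Remark 2.** The exponent is $\frac43\sqrt{\mu s}$ to leading order, against $\sqrt{\mu s}$ in (1.3). For $A=0$ and $\eta<2$, this leading constant is already known [10, Theorem 2.6 and Remark 4.4]. The lower bound given there shows that $4/3$ cannot be increased when $sL$, $\gamma L$ and $\Delta_1$ are fixed and $\mu/L\to0$. Theorem 2 attains it for every $A$, with a nonasymptotic bound.

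### 3.2 Algorithms that preserve the exact worst-case rate

Let $z$ denote the delay operator, $(zx)_k=x_{k-1}$. A *filter* is a real rational function $U(z)=\sum_{j\ge0}U_jz^j$ with no pole in $|z|\le1$. It acts by $(Ux)_k=\sum_jU_jx_{k-j}$, and can be evaluated by a linear recursion that stores a fixed number of vectors.

A *stationary method* is a recursion

$$(Px+Qg)_k=0\quad(k\ge N),\qquad g_k=\nabla f(x_k),\tag{3.5}$$

started from arbitrary $x_0,\dots,x_{N-1}$. Here $P,Q$ are real polynomials of degree at most $N$, with $P(0)=1$ and $P(1)=Q(0)=0$. This is the input–output form of the algorithms in [7] with scalar coefficients. The scheme (1.2) corresponds to

$$P=(1-z)\Big(1-\frac z{1+2\sqrt{\mu s}}\Big),\qquad Q=\frac{z\big((1+\Delta_1)s+\Delta_2\sqrt s\,(1-z)\big)}{1+2\sqrt{\mu s}}.$$

The *worst-case rate* $\rho$ of (3.5) is the infimum of the numbers $r>0$ for which

$$\|x_k-x^*\|\le Cr^k\sum_{j<N}\|x_j-x^*\|,$$

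where $x^*$ minimizes $f$ and $C$ is independent of $\mathcal H$, $f\in\mathcal F_{\mu,L}$, the initial points and $k$.

A *stationary forward–backward extension* of (3.5) is given by filters $B,U,V,T$, independent of $f$ and $A$, with $B(0)=0$ and $T(0)>0$. It iterates

$$(Px+Qg+B\xi)_k=0\quad(k\ge N),\qquad w_k=(Ux+Vg-T\xi)_k,\quad\xi_k\in A(w_k)\quad(k\ge0),\tag{3.6}$$

where $x_k=x_0$ and $g_k=\xi_k=0$ for $k<0$. The first equation gives $x_k$ from the past. After one gradient evaluation, the second gives $w_k+T(0)\xi_k$, and one call to $J_{T(0)A}$ yields $w_k$ and $\xi_k$. If $A=0$, then $\xi=0$ and the iterates $x_k$ are those of (3.5).

The worst-case rate of the extension is the infimum of the numbers $r>0$ for which

$$\|x_k-x^*\|+\|w_k-x^*\|+\|\xi_k-\xi^*\|\le Cr^kD_0,\qquad D_0=\|\xi^*\|+\sum_{j<N}\|x_j-x^*\|,\tag{3.7}$$

with $C$ independent also of the maximal monotone operator $A$. Taking $A=0$ shows that this rate is at least $\rho$.

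For the analysis we scale to $L=1$ and put

$$q=\mu/L,\qquad P_\ell=P+\ell Q,\qquad y_k=x_k-g_k,\qquad u_k=g_k-qx_k.$$

Then

$$P_qy+P_1u=(1-q)(Px+Qg).\tag{3.8}$$

A zero $z_0$ of $P_\ell$ produces the run $x_k=z_0^{-k}\in\mathbb C\cong\mathbb R^2$ on $\frac\ell2\|x\|^2$. At least one of $P_q,P_1$ is nonconstant. Hence $\rho>0$, and

$$P_\ell(z)\ne0\qquad\text{for }|z|<R:=1/\rho,\quad q\le\ell\le1.\tag{3.9}$$

Now adjoin the triple $(0,0,0)$ in (1.7), and substitute $\pi_i=(1-q)\psi_i-\frac q2\|y_i\|^2$ and $\pi_i'=\langle u_i,y_i\rangle-\pi_i$. We find that finitely many pairs $(x_i,g_i)$ come from some $f\in\mathcal F_{q,1}$ with minimizer $0$ if and only if there are $\pi_i,\pi_i'\ge0$ such that

$$\langle u_i,y_j\rangle\le\pi_i'+\pi_j\quad\text{for all }i,j,\qquad\text{with equality for }i=j.\tag{3.10}$$

The role of the Lyapunov function is played by a Zames–Falb multiplier [17, 18]. For $0<r<1$, let $\mathcal M_r$ be the cone of Laurent series

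$$M(\zeta)=h_0-\sum_{j\ne0}h_j\zeta^j,\qquad h_0>0,\quad h_j\ge0,\quad M(r)\ge0,\quad M(1/r)\ge0.$$

The sum $\sum_{j\ne0}h_jt^j$ is either zero or strictly convex in $\log t$, so it is smaller than $h_0$ for $r<t<1/r$. Thus $M$ is analytic with $\operatorname{Re}M>0$ in $r<|\zeta|<1/r$. Put $\Pi_r(\zeta)=P_1(\zeta/r)\,P_q(1/(r\zeta))$.

**Lemma 1.** *If $\rho<1$, there is a rational $M\in\mathcal M_\rho$ such that $\operatorname{Re}(M\Pi_\rho)\ge0$ on $|\zeta|=1$.*

Polynomial multipliers for each $r>\rho$ are known [10, Theorem 4.7]. A single finite-memory algorithm requires a rational multiplier at $\rho$ itself. Appendix A gives the full proof.

**Theorem 3.** *Let (3.5) have worst-case rate $\rho<1$ on $\mathcal F_{\mu,L}$. Then it has a stationary forward–backward extension whose worst-case rate, over all $f\in\mathcal F_{\mu,L}$ and all maximal monotone $A$, equals $\rho$.*

*Proof.* We use the scattering variables of passivity theory [5], in which both $\nabla f$ and the method become contractions. We then insert the resolvent between these two contractions.

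*Step 1: factorization of the multiplier.* Take $M$ from Lemma 1 with $h_0=1$. Since $\sum_{j\ne0}h_j<1$, the Wiener–Hopf factorization for random walks [6, Section XVIII.3] gives, on $|\zeta|=1$,

$$M(\zeta)=c_0M_+(\zeta)M_-(1/\zeta),\qquad M_\pm(\zeta)=1-\sum_{j\ge1}h_j^\pm\zeta^j,$$

where $c_0>0$, $h_j^\pm\ge0$ and $\sum_jh_j^\pm<1$. The formula $M_+(\zeta)=M(\zeta)/(c_0M_-(1/\zeta))$ continues $M_+$ meromorphically to the Riemann sphere. Hence $M_+$ is rational, with no zero or pole in $|\zeta|<R$. In particular it is positive on $[0,R)$, so $\sum_jh_j^+R^j\le1$. The same holds for $M_-$.

Define $m(z)=M_+(\rho z)=\sum_jm_jz^j$ and $n(z)=M_-(\rho z)=\sum_jn_jz^j$. These functions have no zero or pole in $|z|<R^2$, and

$$m_0=n_0=1,\qquad m_j,n_j\le0\ \ (j\ge1),\qquad\sum_jm_jR^{2j}\ge0,\qquad\sum_jn_jR^{2j}\ge0.\tag{3.11}$$

On $|z|=R$, the quotient $m/n$ is a positive multiple of $M(\rho z)$. Hence $\operatorname{Re}(m/n)>0$ on $|z|\le R$. On this closed disc, $(m-n)/(m+n)$ has modulus less than $1$, and it vanishes at $0$. The Schwarz lemma gives

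$$R|\delta|<\sigma,\qquad\text{where }\ \delta=m(1)-n(1),\quad\sigma=m(1)+n(1).\tag{3.12}$$

*Step 2: the gradient as a contraction.* For sequences vanishing at negative indices, put $\|v\|_K^2=\sum_{k=0}^KR^{2k}\|v_k\|^2$. Let $(u_k,y_k)_{k\ge0}$ satisfy (3.10), and set

$$a=my+nu,\qquad b=my-nu.$$

We claim that

$$\|b\|_K\le\|a\|_K\qquad(K\ge0).\tag{3.13}$$

Expanding the squares,

$$\|a\|_K^2-\|b\|_K^2=4\sum_{i,j=0}^K\Lambda_{ij}\langle u_i,y_j\rangle,\qquad\Lambda_{ij}=\sum_{k=\max(i,j)}^KR^{2k}n_{k-i}m_{k-j}.$$

Extending the last sum to infinity adds nonnegative terms. The extended sum is $R^{i+j}/c_0$ times the coefficient of $\zeta^{i-j}$ in $M$. Thus $\Lambda_{ij}\le0$ for $i\ne j$.

By (3.11), the partial sums $\bar m_k=m_0+\dots+m_k$ are nonnegative and nonincreasing. Therefore

$$\sum_j\Lambda_{ij}=\sum_{k=i}^KR^{2k}n_{k-i}\bar m_k\ge R^{2i}\bar m_i\sum_{l\ge0}n_lR^{2l}\ge0.$$

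The column sums are nonnegative by symmetry. Now (3.10) gives

$$\sum_{i,j}\Lambda_{ij}\langle u_i,y_j\rangle\ge\sum_{i,j}\Lambda_{ij}(\pi_i'+\pi_j)\ge0,$$

which proves (3.13).

*Step 3: the method as a contraction.* Let $\Phi=mP_1/(nP_q)$. By Lemma 1, $\operatorname{Re}\Phi\ge0$ on $|z|=R$, away from the finitely many zeros of $P_1P_q$. By (3.9), $P_1/P_q$ omits $(-\infty,0]$ in $|z|<R$. Hence

$$\operatorname{Arg}(m/n)+\operatorname{Arg}(P_1/P_q)$$

is a harmonic branch of $\arg\Phi$ in this disc, and its modulus is bounded by a constant smaller than $3\pi/2$. With finitely many exceptions, its boundary values must therefore lie in $[-\pi/2,\pi/2]$. The maximum principle for bounded harmonic functions gives $\operatorname{Re}\Phi\ge0$ in $|z|<R$.

It follows that $mP_1+nP_q$ has no zero in $|z|<R$. Moreover, the rational function

$$S=\frac{\Phi-1}{\Phi+1}=\frac{mP_1-nP_q}{mP_1+nP_q}$$

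satisfies $S(0)=0$ and $|S|\le1$ there. So $S$ has no pole in $|z|\le R$, and $|S(z)/z|\le1/R$ by the Schwarz lemma. By Parseval's identity and causality, the norm of a filter in $\|\cdot\|_K$ is at most its supremum over $|z|<R$. Hence

$$\|Sv\|_{K+1}\le\|v\|_K.\tag{3.14}$$

*Step 4: construction of the extension.* By (3.12), the function $\sigma-R^2\delta S(z)/z$ is positive on $[0,1]$. Define

$$\chi=\big(m(1)+qn(1)\big)\big(\sigma-R^2\delta S(1)\big)>0,\qquad\Omega=\frac{\sigma-R^2\delta S(z)/z}\chi,$$

$$B=\frac1{2(1-q)}\Big(\frac{(\sigma-\delta z)P_1}n-\frac{(\sigma+\delta z)P_q}m\Big),\quad U=\Omega(m+qn),\quad V=-\Omega(m+n),\quad T=\sigma\Omega.\tag{3.15}$$

These rational functions have no pole in $|z|\le R$. They satisfy $B(0)=0$ and $T(0)>0$, so they define an extension. They also satisfy

$$B(1)=Q(1),\qquad U(1)=1,\qquad V(1)=-T(1).$$

Hence the constant sequences $x=w=x^*$, $g=-\xi^*$, $\xi=\xi^*$ solve both linear equations in (3.6).

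*Step 5: convergence.* Subtract this constant solution, keep the same letters for the deviations, and redefine the deviations as zero for $k<0$. Monotonicity gives $\langle\xi_k,w_k\rangle\ge0$. The pairs $(x_k,g_k)$ come from $D_f(x^*+\cdot)$, so (3.13) applies. For all $k\ge0$, the equations become

$$Px+Qg+B\xi=e^{(1)},\qquad w=\Omega(b-\sigma\xi)+e^{(2)},\qquad\|e_k^{(1)}\|+\|e_k^{(2)}\|\le CD_0\rho^k.$$

Here and below, constants depend only on the method, the multiplier and $q$. To see the last bound, note that the forcing terms are tails of the filter coefficients multiplied by $x_0-x^*$ or $\xi^*$, except for $e^{(1)}_k$ with $k<N$. These first $N$ terms are $\mathcal O(D_0)$, because $\nabla f$ and $I-J_{T(0)A}$ are Lipschitz.

Put $\hat a=a-\delta z\xi$ and $\hat b=b-\sigma\xi$. By (3.8) and the choice of $B$,

$$P_q\frac{\hat a+\hat b}{2m}+P_1\frac{\hat a-\hat b}{2n}=(1-q)e^{(1)}.$$

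Solving for $\hat a$ and using the definition of $\Omega$, we obtain

$$\hat a=S\hat b+e^{(3)},\qquad\sigma\hat b_k-R^2\delta\hat a_{k+1}=\chi w_k-e_k^{(4)},\tag{3.16}$$

where

$$e^{(3)}=\frac{2(1-q)mn}{mP_1+nP_q}\,e^{(1)},\qquad e_k^{(4)}=\chi e_k^{(2)}+R^2\delta e_{k+1}^{(3)}.$$

Let $\epsilon_K=\|e^{(2)}\|_K+\|e^{(3)}\|_{K+1}+\|e^{(4)}\|_K$, which is nondecreasing in $K$. The filter defining $e^{(3)}$ is analytic in $|z|<R$. Hence

$$\epsilon_K\le C_rD_0(Rr)^K\qquad\text{for every }r>\rho.\tag{3.17}$$

Put $c=\sigma^2-R^2\delta^2$, which is positive by (3.12). Expanding the squares and using (3.16) gives

$$\big(\|b_k\|^2-R^2\|a_{k+1}\|^2\big)-\big(\|\hat b_k\|^2-R^2\|\hat a_{k+1}\|^2\big)=2\langle\xi_k,\chi w_k-e_k^{(4)}\rangle+c\|\xi_k\|^2.$$

Multiply by $R^{2k}$ and sum over $k\le K$. Since $\langle\xi_k,w_k\rangle\ge0$ and $a_0=\hat a_0$,

$$\|a\|_{K+1}^2+c\|\xi\|_K^2\le\|b\|_K^2+\|\hat a\|_{K+1}^2-\|\hat b\|_K^2+2\epsilon_K\|\xi\|_K.$$

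By (3.14) and (3.16), $\|\hat a\|_{K+1}\le\|\hat b\|_K+\epsilon_K$. Also $\|\hat b\|_K\le\|b\|_K+\sigma\|\xi\|_K$. Together with (3.13), these bound the right-hand side by

$$(\|a\|_K+\epsilon_K)^2+2(1+\sigma)\epsilon_K\|\xi\|_K.$$

Young's inequality now yields

$$\|a\|_{K+1}^2+\frac c2\|\xi\|_K^2\le\big(\|a\|_K+C\epsilon_K\big)^2.$$

Since $a_0=e_0^{(3)}$, induction and (3.13) give $\|a\|_K+\|b\|_K+\|\xi\|_K\le C(K+1)\epsilon_K$. The same bound holds for $\|x\|_K$ and $\|w\|_K$, because

$$x=\frac1{1-q}\Big(\frac{a+b}{2m}+\frac{a-b}{2n}\Big),\qquad w=\Omega(b-\sigma\xi)+e^{(2)}.$$

Keeping only the last term of each norm and using (3.17), we get

$$\|x_K\|+\|w_K\|+\|\xi_K\|\le C_r(K+1)r^KD_0\qquad\text{for every }r>\rho.$$

The rate of the extension is therefore at most $\rho$, and hence equal to $\rho$. ∎

Applying the theorem to (1.2) and using (1.6) answers Problem 1.

**Corollary 1.** *Let $s>0$ and $\Delta_1,\Delta_2\ge0$ be any parameters for which (1.2) has worst-case rate $\rho<1$. There is one stationary forward–backward extension of (1.2) such that*

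$$F(w_k)-F(x^*)\le C_r\,r^{2k}D_0^2$$

*for every $r>\rho$, every $f\in\mathcal F_{\mu,L}$ and every proper closed convex $\phi$. No extension of (1.2) satisfies (3.7) with $r<\rho$.*

In this notation, (1.3) is the estimate $\rho^2\le(1+\frac{\sqrt{\mu s}}{1+\sqrt{\mu s}})^{-1}$ on a subset of the parameters. Corollary 1 carries this estimate to composite problems, and it also carries over the exact value of $\rho$ characterized in [10]. Theorem 3 applies equally to the modified symplectic scheme of [9, Appendix A]. Unlike [8], it assumes no Lyapunov function and preserves the true rate of the method.

**Remark 3.** The formulas (3.15) are explicit once $M$ is known. For gradient descent with step $2/(L+\mu)$, one can take $M=1$, and they return the proximal gradient method. In general, Lemma 1 is an existence statement, and the order of the filters may depend on the method and on $L/\mu$. The points $w_k$ lie in the domain of $A$, but, in contrast to [8], the gradient may be evaluated outside it.

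## 4 Conclusion

The perturbed symplectic Euler scheme can be extended to composite problems and monotone inclusions with no loss in its worst-case rate, for all parameters at which it converges linearly. The same holds for every stationary method with scalar coefficients. With proximal variants understood as in (3.6), this proves the conjecture of [7] for such methods on $\mathcal F_{\mu,L}$. In the accelerated range, Algorithm 1 attains the best leading exponent of the scheme with a two-step recursion. It remains open how much memory the exact rate requires, and whether it can be kept when gradients are available only at feasible points.

## Appendix A Analysis for the multiplier in Lemma 1

*Step 1: multipliers for $r>\rho$.* This step is the separation argument with spiral trajectories from [10, 11], written in our normalization.

Fix $r\in(\rho,1)$. Suppose that no Laurent polynomial $M\in\mathcal M_r$ has $\operatorname{Re}(M\Pi_r)>0$ on the unit circle. The Hahn–Banach and Riesz theorems then give a probability measure $\nu$ on the circle with $\int\operatorname{Re}(M\Pi_r)\,\mathrm d\nu\le0$ for all such $M$. In the real Hilbert space $L^2(\nu;\mathbb C)$, define

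$$y_k=P_1(\zeta/r)(r/\zeta)^k,\qquad u_k=-P_q(\zeta/r)(r/\zeta)^k.$$

Then $P_qy+P_1u=0$, and

$$\langle u_i,y_j\rangle=r^{i+j}c_{i-j},\qquad c_j:=-\int\operatorname{Re}(\zeta^j\Pi_r)\,\mathrm d\nu.$$

Fix $K\ge N$. By the choice of $\nu$, the linear program

$$\max\Big\{\sum_{0<|j|\le K}h_jc_j\ :\ h_j\ge0,\ \ \sum h_jr^{-j}\le1,\ \ \sum h_jr^j\le1\Big\}$$

has value at most $c_0$. By duality there are $\alpha,\alpha'\ge0$ with $\alpha+\alpha'\le c_0$ and $c_j\le\alpha r^{-j}+\alpha'r^j$ for $0<|j|\le K$. Increase $\alpha$ until $\alpha+\alpha'=c_0$. Then (3.10) holds for $0\le i,j\le K$, with $\pi_k=\alpha r^{2k}$ and $\pi_k'=\alpha'r^{2k}$.

Thus $x_k=(y_k+u_k)/(1-q)$, for $k\le K$, is a run of (3.5) on some $f\in\mathcal F_{q,1}$ with minimizer $0$, defined on the finite-dimensional span of the data. This run satisfies $\|x_k\|=r^k\|x_0\|$. If $x_0=0$, then $c_0=-\|y_0\|^2<0$ by (3.9), which is impossible. Letting $K\to\infty$ now contradicts $r>\rho$.

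*Step 2: passage to $r=\rho$.* Normalize the multipliers of Step 1 by $h_0=1$, so that $0\le h_j\le r^{|j|}$. Along a subsequence $r\downarrow\rho$, they converge coefficientwise and uniformly on the circle. By Fatou's lemma, the limit $M$ belongs to $\mathcal M_\rho$. Write $\Pi=\Pi_\rho$, and put

$$W_D(\omega)=\operatorname{Re}(D\Pi)(e^{\mathrm i\omega})$$

for any real Laurent series $D$ that is analytic near the circle. We have shown that $W_M\ge0$. It remains to make $M$ rational.

*Step 3: absorbing small perturbations.* Suppose that $W_D\ge0$ and $W_D\not\equiv0$. By analyticity, $W_D$ has finitely many zeros $\omega_i$ modulo $2\pi$, of finite orders $k_i$. Let $\mathcal J(Y)$ be the vector of the derivatives $W_Y^{(l)}(\omega_i)$ with $0\le l<k_i$.

Let $\operatorname{supp}D$ be the set of indices of the nonzero coefficients of $D$. Choose a finite set $I\subset\operatorname{supp}D$ such that $\{\mathcal J(\zeta^j)\}_{j\in I}$ is a basis for the span of $\{\mathcal J(\zeta^j)\}_{j\in\operatorname{supp}D}$. For each $Y$ analytic near the circle and supported in $\operatorname{supp}D$, there is a unique Laurent polynomial $Y^\flat$ supported in $I$ with $\mathcal J(Y^\flat)=\mathcal J(Y)$.

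Let $Y\to0$ on the circle together with all its derivatives. Then $Y^\flat\to0$. The function $W_{Y-Y^\flat}$ also tends to zero with all its derivatives, and it vanishes to order at least $k_i$ at $\omega_i$. Taylor's formula gives, uniformly on the circle,

$$|W_{Y-Y^\flat}|\le o(1)\,W_D.\tag{A.1}$$

The values $Y(\rho)$ and $Y(1/\rho)$ may be appended to $\mathcal J$, provided that these series converge absolutely and tend to zero.

*Step 4: a rational multiplier.* We distinguish three cases.

(a) Suppose that $W_M\not\equiv0$. Apply Step 3 with $D=M$, with the two values appended, and with $Y$ the part of $M$ supported in $|j|>K$. For large $K$, the Laurent polynomial $\tilde M=M-Y+Y^\flat$ has coefficients of the required signs, since $Y^\flat$ is small and changes only a fixed finite set of nonzero coefficients. Also $\tilde M(\rho^{\pm1})=M(\rho^{\pm1})\ge0$, and $W_{\tilde M}\ge W_M/2$ by (A.1). So $\tilde M$ is the desired multiplier.

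(b) Suppose that $W_M\equiv0$ and that $\operatorname{supp}M$ is bounded above or below. Then $(M\Pi)(\zeta)=-(M\Pi)(1/\zeta)$, so the support of $M\Pi$ is bounded on both sides. Thus $M\Pi$ is a Laurent polynomial, and $M$ itself is rational.

(c) Suppose that $W_M\equiv0$ and that $\operatorname{supp}M$ is unbounded in both directions. Choose $\lambda\in(\rho,1)$ with $\sum_{j\ne0}h_j\lambda^{-|j|}<1$. The series $H=\sum_{j\in\mathbb Z}\lambda^{|j|}\zeta^j$ is real on the circle. All coefficients of $MH$ are positive, because $\lambda^{|j-k|}\le\lambda^{|j|}\lambda^{-|k|}$. Hence, for large $t_0$, the series

$$D(\zeta)=\Pi(1/\zeta)-t_0M(\zeta)H(\zeta)$$

has all coefficients negative, and $W_D=|\Pi|^2\not\equiv0$.

Apply Step 3 to this $D$, without the appended values. Truncating as in (a) gives a Laurent polynomial $D_1$ with nonpositive coefficients, negative on $I$, and with $W_{D_1}\ge\frac23W_D$. Fix $t_1>\max\{|D_1(\rho)|,|D_1(1/\rho)|\}$ and put

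$$Y=t_1\big(\rho^i\zeta^i+\rho^j\zeta^{-j}\big),$$

where $i,j\to\infty$ along indices with $h_i,h_{-j}>0$. Then $Y\to0$ on the circle with all its derivatives, while $Y(\rho^{\pm1})\ge t_1$. For large $i,j$, the Laurent polynomial $D_2=D_1+Y-Y^\flat$ therefore satisfies

$$D_2(\rho^{\pm1})\ge0,\qquad W_{D_2}\ge\tfrac13W_D,$$

and it can have positive coefficients only at the indices $i$ and $-j$. For small $t>0$, we conclude that $M+tD_2\in\mathcal M_\rho$ and that $W_{M+tD_2}=tW_{D_2}$ is nonnegative and not identically zero. Case (a) applies to this multiplier, which proves Lemma 1. ∎
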